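\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bM}{\bm{M}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\gs}{\sigma}
\newcommand{\tgs}{\tilde{\sigma}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spp}{span}

\title{A short proof of the rank expansion bound for\\
Kronecker products via averaging over rectangles}
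\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank expansion of a matrix records, for each $k$, the least rank of $k$ of
its columns. In their work on the communication cost of nested bilinear
algorithms, Ju, Zhang, and Solomonik showed how two concave lower bounds on rank
expansion that vanish at zero combine into a lower bound for the Kronecker
product. We give a self-contained proof of this theorem in about a page. It uses
one greedy choice of basis and one application of Jensen's inequality. The key
lemma needs concavity for only one factor, so the theorem extends by induction
to any number of factors under the same hypotheses. We also recover the closed
form that those authors obtained when the bounds are, in addition, log-log
concave.

\medskip\noindent
\textbf{Keywords} Rank expansion $\cdot$ Kronecker product $\cdot$ Bilinear
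algorithm $\cdot$ Jensen's inequality

\smallskip\noindent
\textbf{Mathematics Subject Classification} 15A03 $\cdot$ 15A69 $\cdot$ 68Q11
\end{abstract}

\section{Introduction}\label{sec:intro}

Large numerical computations are often limited by the data they move, whether
between levels of memory or between processors. Lower bounds on this traffic
tell us how much a better schedule could save. Hong and Kung~\cite{HK} obtained
such bounds from a pebble game on the dependency graph of a computation. Later
work used the Loomis--Whitney inequality for classical matrix
multiplication~\cite{ITT} and graph expansion~\cite{BDHS} for Strassen's
algorithm~\cite{Str}.

Solomonik, Demmel, and Hoefler~\cite{SDH} treat many dependency graphs at once.
They describe a bilinear algorithm by three matrices, each with one column per
scalar product. If every large set of columns has large rank, then few products
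can be formed from a small amount of data, and this forces communication in any
execution without recomputation. The relevant quantity is the \emph{rank
expansion}, the least rank of $k$ columns as a function of $k$.

Nesting one bilinear algorithm inside another replaces the matrices by Kronecker
products. The main theorem of Ju, Zhang, and Solomonik~\cite{JZS} controls the
rank expansion of such a product. Let $\gs_A$ and $\gs_B$ be concave lower
bounds on the rank expansions of $\bA$ and $\bB$, defined on $[0,\infty)$ and
vanishing at zero. Roughly, the theorem says that any $k$ columns of
$\bA\otimes\bB$ have rank at least $\gs_A(k_A)\gs_B(k_B)$ for some real
$k_A\times k_B$ rectangle of area at least $k$. The precise statement is
Theorem~\ref{thm:main} in Section~\ref{sec:results}.

The only earlier proof that we know is the original one
\cite[Sections~4 and~5.1--5.3]{JZS}. It compresses the chosen columns into a
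staircase, determines the structure of a basis of that staircase, trims the
basis, and expands it again. It then bounds the size of the expansion by an
integral, deforms the staircase step by step into a rectangle, and inverts the
resulting estimate.

Closely related results appear in coding theory, where the rank expansion of a
generator matrix carries the same information as the generalized Hamming weights
of the code. Schaathun~\cite{Sch} proved a lower bound on these weights for
product codes, settling a conjecture of Wei and Yang~\cite{WY}. That bound is a
minimum over integer partitions, that is, over staircases.
Randriambololona~\cite[Section~4]{Ran} simplified its proof and deduced that
tensor products of semistable codes are semistable. This corresponds to
Theorem~\ref{thm:main} for the linear bounds $\gs_X(x)=x\rank(\bm X)/n_X$, where
$n_X$ is the number of columns of $\bm X$.

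Our proof, in Section~\ref{sec:proof}, rests on one observation. A staircase of
area $k$ is a convex combination of rectangles of area $k$, and the natural
lower bound on the rank is a concave function of the heights of the staircase.
Jensen's inequality therefore produces the required rectangle at once, and the
chosen columns never have to be moved. Table~\ref{tab:compare} compares the two
arguments. The key lemma places no concavity assumption on the first factor, so
it can be iterated. This extends the theorem to any number of factors with
concave bounds, whereas the many-factor theorem of~\cite{JZS} also assumes
log-log concavity. Section~\ref{sec:app} illustrates the extension on Strassen's
algorithm.

The ingredients are not new. The grid picture and the sorting of its slices come
from~\cite{JZS}, and our inequality~\eqref{eq:direct} is implicit in
\cite[Section~4.2.2]{JZS}. Choosing a basis in order of decreasing weight is the
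matroid greedy algorithm~\cite{Edm}, and splitting a sorted vector into its
level sets is the device behind the Lov\'asz extension~\cite{Lov}. Our
contribution is to rescale these level sets to a common area, so that concavity
replaces the rest of the original proof. No result from the cited works is
assumed below.

\begin{table}[ht]
\centering\small
\caption{The steps in the two proofs of Theorem~\ref{thm:main}. A dash marks a
step that is no longer needed.}
\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
Step & Previous~\cite{JZS} & This paper\\
\midrule
Bound the rank & Collapse, basis structure, trimming, expansion & One direct sum\\
Relax to real shapes & Smooth approximation, integral bound & --\\
Find a rectangle & Repeated merges, analyzed by derivatives & Jensen's inequality\\
Return to $\gs_C$ & Inversion of a maximization problem & --\\
\bottomrule
\end{tabular}
\end{table}

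\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Conventions}

Let $[n]=\{1,\dots,n\}$ and $\R_+=[0,\infty)$. Matrices have entries in an
arbitrary fixed field. The columns of $\bA$ are $\ba_1,\dots,\ba_{n_A}$ and
those of $\bB$ are $\bb_1,\dots,\bb_{n_B}$, so the columns of $\bA\otimes\bB$
are the vectors $\ba_i\otimes\bb_j$. A \emph{grid} is a set
$G\subseteq[n_A]\times[n_B]$, and
\[
  \rank(G)=\dim\spp\{\ba_i\otimes\bb_j:(i,j)\in G\}.
\]

\subsection{Rank Expansion Lower Bounds}

We use the following notions from~\cite{JZS}.

\begin{defn}\label{def:exp}
For $k\in[n_A]$, the \emph{rank expansion} $\tgs_A(k)$ is the least rank of a
submatrix formed by $k$ columns of $\bA$. A \emph{rank expansion lower bound}
for $\bA$ is a continuous nondecreasing function $\gs:\R_+\to\R_+$ with
$\gs(k)\leq\tgs_A(k)$ for every $k\in[n_A]$. Its \emph{threshold} is
\[
  d=\gs^\dagger(1)=\sup\{x:\gs(x)\leq1\}.
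\]
\end{defn}

We have $d\geq1$, because $\gs(1)\leq1$. Thresholds are taken to be finite
throughout, as the formulas of~\cite{JZS} presuppose.\footnote{If a threshold is
infinite, then \eqref{eq:main} has no feasible point. If one admits $\infty$ as
an argument and takes limits, \eqref{eq:main} becomes a constant that is at most
$1$. The constant is $0$ when a factor has a zero column, since the concave
bound for that factor then vanishes identically. Under this reading the theorem
is trivially true.}
Continuity then gives $\gs(d)=1$, and hence
\begin{equation}\label{eq:threshold}
  \gs(\max\{d,x\})=\max\{1,\gs(x)\}\qquad(x\geq0).
\end{equation}
If $\gs$ is also concave and $\gs(0)=0$, then
\begin{equation}\label{eq:scale}
  \gs(tx)\leq t\,\gs(x)\qquad(t\geq1,\ x\geq0).
\end{equation}
In that case $\gs(1)\geq\gs(d)/d>0$, so the matrix has \emph{no zero column}.

\section{Summary of Rank Expansion Results}\label{sec:results}

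We begin with the main theorem of~\cite{JZS}.

\begin{theorem}[Ju, Zhang, and Solomonik]\label{thm:main}
Let $\gs_A$ and $\gs_B$ be concave rank expansion lower bounds for $\bA$ and
$\bB$ that vanish at $0$, with thresholds $d_A$ and $d_B$. Then
$\bC=\bA\otimes\bB$ has the rank expansion lower bound
\begin{equation}\label{eq:main}
  \gs_C(k)=\min_{\substack{k_A\geq d_A,\ k_B\geq d_B\\ k_Ak_B\geq k}}
  \gs_A(k_A)\,\gs_B(k_B).
\end{equation}
\end{theorem}

The proof occupies Sections~\ref{sec:rect} and~\ref{sec:mainproof}. As noted in
\cite[Section~5.4]{JZS}, the function $\gs_C$ does not inherit the hypotheses on
$\gs_A$ and $\gs_B$, so the theorem cannot simply be applied to its own output.
Our proof avoids this obstacle and gives the same formula for any number of
factors.

\begin{theorem}\label{thm:many}
For $i\in[p]$, let $\gs_i$ be a concave rank expansion lower bound for $\bA_i$
that vanishes at $0$, with threshold $d_i$. Then
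$\bC=\bA_1\otimes\dots\otimes\bA_p$ has the rank expansion lower bound
\begin{equation}\label{eq:many}
  \gs_C(k)=\min_{\substack{k_i\geq d_i\ (i\in[p])\\ k_1\cdots k_p\geq k}}\
  \prod_{i=1}^p\gs_i(k_i).
\end{equation}
\end{theorem}

Call $\gs$ \emph{log-log concave} if $x\mapsto\ln\gs(e^x)$ is concave. For such
bounds, Theorem~\ref{thm:many} implies the second general theorem of~\cite{JZS},
which is the form used in their applications.

\begin{theorem}[Ju, Zhang, and Solomonik]\label{thm:loglog}
In the setting of Theorem~\ref{thm:many}, suppose that every $\gs_i$ is also
log-log concave, and put $D=d_1\cdots d_p$. Then
\begin{equation}\label{eq:loglog}
  \tau(k)=\min_{j\in[p]}\gs_j(kd_j/D)
\end{equation}
is a rank expansion lower bound for $\bC$, and it is concave and log-log
concave. Moreover, each of the following functions of $k$ is a rank expansion
lower bound for $\bC$ and equals $\tau(k)$ for $k\geq D$:
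\begin{enumerate}
\item[(i)] $(k/D)^{\min_i q_i}$, if $\gs_i(x)=(x/d_i)^{q_i}$ with $0<q_i\leq1$
for all $i$;
\item[(ii)] $\alpha\ln\bigl(1+(e^{1/\alpha}-1)k/D\bigr)$ with
$\alpha=\min_i\alpha_i$, if $\gs_i(x)=\alpha_i\ln(1+\beta_ix)$ with
$\alpha_i,\beta_i>0$ for all $i$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:many} and~\ref{thm:loglog} are proved in
Section~\ref{sec:nested}.

\section{Rank Analysis of Kronecker Products via Averaging}\label{sec:proof}

We first attach a rectangle of area $k$ to every grid of size $k$. The theorems
then follow by substituting its side lengths into the minimization problems.

\subsection{From Grids to Rectangles}\label{sec:rect}

\begin{lemma}\label{lem:rect}
Let $\bA$ and $\bB$ have no zero column, and let $\gs_B$ be a concave rank
expansion lower bound for $\bB$ with $\gs_B(0)=0$. For every grid $G$ of size
$k\geq1$ there is an integer $s\in[n_A]$ such that
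\[
  \rank(G)\geq\tgs_A(s)\cdot\max\{1,\gs_B(k/s)\}.
\]
\end{lemma}

\begin{proof}
Consider the slices $G_i=\{j:(i,j)\in G\}$ and their sizes $h_i=|G_i|$. Reorder
the columns of $\bA$ so that the nonempty slices are $G_1,\dots,G_n$ and
$h_1\geq\dots\geq h_n$. Put $h_{n+1}=0$.

\smallskip
\textit{Step 1. Choose a greedy basis.}
Let $I$ be the set of $i\in[n]$ with $\ba_i\notin\spp\{\ba_1,\dots,\ba_{i-1}\}$.
For every $s\in[n]$,
\[
  r_s:=|I\cap[s]|=\dim\spp\{\ba_1,\dots,\ba_s\}\geq\tgs_A(s).
\]
The vectors $\ba_i$ with $i\in I$ are linearly independent, so the subspaces
$\ba_i\otimes\spp\{\bb_j:j\in G_i\}$ with $i\in I$ form a direct sum. Therefore
\begin{equation}\label{eq:direct}
  \rank(G)\geq\sum_{i\in I}\dim\spp\{\bb_j:j\in G_i\}
  \geq\sum_{i\in I}\max\{1,\gs_B(h_i)\}.
\end{equation}

\textit{Step 2. Average over rectangles.}
For $s\in[n]$, let $\lambda_s=s(h_s-h_{s+1})/k\geq0$. Telescoping gives
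\[
  \sum_{s=1}^n\lambda_s=\frac{h_1+\dots+h_n}{k}=1,
  \qquad
  h_i=\sum_{s<i}\lambda_s\cdot0+\sum_{s\geq i}\lambda_s\cdot\frac ks.
\]
By Jensen's inequality, $\gs_B(h_i)\geq\sum_{s\geq i}\lambda_s\,\gs_B(k/s)$.
Substituting this into~\eqref{eq:direct} and exchanging the sums, we obtain
\begin{equation}\label{eq:average}
  \rank(G)\geq\sum_{s=1}^n\lambda_s\,r_s\,\gs_B(k/s).
\end{equation}
The right side is a weighted average, so $\rank(G)\geq r_s\,\gs_B(k/s)$ for some
$s\in[n]$. By~\eqref{eq:direct} we also have $\rank(G)\geq|I|\geq r_s$. Since
$r_s\geq\tgs_A(s)$, the lemma follows.
\end{proof}

\subsection{Proof of the Two-Factor Bound (Theorem~\ref{thm:main})}
\label{sec:mainproof}

\begin{proof}
By Section~\ref{sec:prelim}, neither matrix has a zero column. Given a grid $G$
of size $k\geq1$, take $s$ from Lemma~\ref{lem:rect} and set
\[
  k_A=\max\{d_A,s\},\qquad k_B=\max\{d_B,k/s\}.
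\]
This pair is feasible in~\eqref{eq:main}. Since
$\tgs_A(s)\geq\max\{1,\gs_A(s)\}$, the lemma and~\eqref{eq:threshold} give
\[
  \rank(G)\geq\max\{1,\gs_A(s)\}\cdot\max\{1,\gs_B(k/s)\}
  =\gs_A(k_A)\,\gs_B(k_B)\geq\gs_C(k).
\]

It remains to check the regularity required by Definition~\ref{def:exp}. The
minimum in~\eqref{eq:main} exists by compactness: both variables are at least
$1$, so capping them at $\max\{k,d_A,d_B\}$ preserves feasibility and does not
increase the objective. The function $\gs_C$ is nonnegative and nondecreasing,
and it equals $1$ on $[0,d_Ad_B]$. Replacing $k_B$ by $tk_B$ and
using~\eqref{eq:scale} shows that $\gs_C(k)\leq\gs_C(tk)\leq t\,\gs_C(k)$ for
$t\geq1$. Hence $\gs_C$ is continuous.
\end{proof}

The following example shows the averaging at work, and explains why the
rectangles must be allowed to extend beyond the index set.

\begin{example}
Let $\bA=\bB=\left[\begin{smallmatrix}1&0&1\\0&1&1\end{smallmatrix}\right]$ and
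$\gs_A(x)=\gs_B(x)=\min\{x,2\}$. The grid $G=\{(i,j):i=1\text{ or }j=1\}$ has
size $5$ and rank $3$. Its slice sizes decompose as
\[
  (3,1,1)=\tfrac25\,(5,0,0)+\tfrac35\,\bigl(\tfrac53,\tfrac53,\tfrac53\bigr),
\]
and \eqref{eq:average} reads
$3\geq\frac25\cdot2+\frac35\cdot\frac{10}3=\frac{14}5$. The first rectangle has
height $5$, although $\bB$ has only three columns. If we imposed $k_A,k_B\leq3$
in~\eqref{eq:main}, the minimum would be $10/3$, which exceeds the rank.
\end{example}

\subsection{Proof of the Nested Bounds (Theorems~\ref{thm:many}
and~\ref{thm:loglog})}\label{sec:nested}

Lemma~\ref{lem:rect} involves the first factor only through its exact rank
expansion. That factor may therefore be a Kronecker product itself.

\begin{proof}[Proof of Theorem~\ref{thm:many}]
The existence of the minimum and the regularity of $\gs_C$ follow exactly as in
Section~\ref{sec:mainproof}. We show by induction on $p$ that any $k\geq1$
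columns of $\bC$ have rank at least $\prod_i\gs_i(k_i)$ for some tuple that is
feasible in~\eqref{eq:many}. For $p=1$, take $k_1=\max\{d_1,k\}$ and
use~\eqref{eq:threshold}.

For $p>1$, let $\bA=\bA_1\otimes\dots\otimes\bA_{p-1}$ and $\bB=\bA_p$, neither
of which has a zero column. By Lemma~\ref{lem:rect} and~\eqref{eq:threshold},
the rank is at least $\tgs_A(s)\,\gs_p(k_p)$ for some $s\in[n_A]$, where
$k_p=\max\{d_p,k/s\}$. By induction, $\tgs_A(s)\geq\prod_{i<p}\gs_i(k_i)$ for
some $k_i\geq d_i$ with $k_1\cdots k_{p-1}\geq s$. The tuple $(k_1,\dots,k_p)$
is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loglog}]
Nonnegativity, continuity, monotonicity, concavity, and log-log concavity are
preserved by rescaling the argument and by taking finite minima, so $\tau$ has
all of these properties. For $k\leq D$, the function $\tau$ and the functions in
(i) and (ii) are at most $1$. This suffices in that range, because $\bC$ has no
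zero column.

Now let $\gamma=k/D>1$, and take a minimizer in~\eqref{eq:many}. After
decreasing its entries if necessary, we may assume $k_1\cdots k_p=k$. Then
$k_i=d_i\gamma^{\theta_i}$ with $\theta_i\geq0$ and $\sum_i\theta_i=1$. Log-log
concavity and $\gs_i(d_i)=1$ give
\[
  \gs_i(k_i)\geq\gs_i(d_i)^{1-\theta_i}\,\gs_i(\gamma d_i)^{\theta_i}
  \geq\tau(k)^{\theta_i}.
\]
Multiplying over $i$ yields $\gs_C(k)\geq\tau(k)$, so $\tau$ is a rank expansion
lower bound by Theorem~\ref{thm:many}.

Finally, we evaluate $\tau$ for $\gamma\geq1$ in the two special cases. In (i),
$\ln\gs_j(e^x)$ is affine, and $\gs_j(\gamma d_j)=\gamma^{q_j}$ is smallest for
the smallest $q_j$. In (ii), the derivative of $\ln\gs_j(e^x)$ is
$u/((1+u)\ln(1+u))$ with $u=\beta_je^x$. It is nonincreasing because
$(1+u)\ln(1+u)$ is convex and vanishes at $0$, so $\gs_j$ is indeed log-log
concave. Since $\beta_jd_j=e^{1/\alpha_j}-1$, we have
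\[
  \gs_j(\gamma d_j)=\alpha_j\,\psi(1/\alpha_j),
  \qquad\text{where }\psi(x)=\ln\bigl(1+\gamma(e^x-1)\bigr).
\]
We finish as in \cite[Section~5.4]{JZS}. The derivative
$\psi'(x)=\gamma/(\gamma-(\gamma-1)e^{-x})$ is nonincreasing on $\R_+$ and
$\psi(0)=0$, so $\psi(x)/x$ is nonincreasing. The minimum over $j$ is therefore
attained at the smallest $\alpha_j$.
\end{proof}

\section{Application to Fast Matrix Multiplication}\label{sec:app}

We illustrate Theorem~\ref{thm:many} with a bound that is concave but not
log-log concave. Strassen's algorithm is described by three $4\times7$ matrices,
displayed in \cite[Section~6.1]{JZS}. Up to order and signs, the columns of each
are a vector $\bu$ and three pairs $\{\bv_i,\bv_i+\bu\}$, where
$\bu,\bv_1,\bv_2,\bv_3$ are linearly independent. In terms of the standard
basis, $\bu=\be_1+\be_4$ and $\bv_1=-\be_4$. The vectors $(\bv_2,\bv_3)$ are
$(\be_3-\be_1,\ \be_2-\be_4)$ for the two encoding matrices and
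$(\be_3-\be_4,\ \be_2-\be_1)$ for the decoding matrix.

\begin{corollary}\label{cor:strassen}
Let $\bM$ be one of these three matrices, and let $p\geq1$ and $k\in[7^p]$. Any
$k$ columns of $\bM^{\otimes p}$ have rank at least
\[
  \Bigl(\frac{k^{1/p}+1}{2}\Bigr)^{p}.
\]
The bound is attained for $k=3^p$, $5^p$, and $7^p$.
\end{corollary}

\begin{proof}
Consider a set of columns of $\bM$ that meets exactly $t$ of the pairs. If it
contains $\bu$ or a whole pair, it has rank $t+1$ and size at most $2t+1$.
Otherwise it is linearly independent. Hence $\gs(x)=\min\{x,(x+1)/2\}$ is a
concave rank expansion lower bound for $\bM$, with $\gs(0)=0$ and threshold $1$.
If $k_i\geq1$ and $k_1\cdots k_p\geq k$, then the convexity of $\ln(1+e^x)$
gives $\prod_i(k_i+1)\geq(k^{1/p}+1)^p$. The bound now follows from
Theorem~\ref{thm:many}. For equality, take the $p$th Kronecker power of the
submatrix formed by $\bu$ and $t\in[3]$ whole pairs. It has $(2t+1)^p$ columns
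and rank $(t+1)^p$.
\end{proof}

At $k=7^p$ the corollary gives the true rank $4^p$, while the bound
$k^{\log_32}$ used in~\cite{JZS} gives about $3.41^p$. The gain comes from the
choice of $\gs$. One could also obtain it from Theorem~\ref{thm:loglog}(i) by
choosing, for each $k$, the power function tangent to $(x+1)/2$ at $x=k^{1/p}$.

\section{Conclusion}

The rank expansion theorem of Ju, Zhang, and Solomonik follows from a direct sum
over a greedy basis and an average over rectangles of equal area. Concavity
enters the rank estimate only once, and for only one factor. This is why the
same argument handles any number of factors with concave bounds that vanish at
zero.

Like the original theorem, our bounds evaluate $\gs_A$ and $\gs_B$ at arguments
that may exceed the numbers of columns. The appendix of~\cite{JZS} gives
separate refinements that avoid this by means of $L$-shaped regions, and we have
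not reproved them. We also consider one matrix at a time, so the question raised
in~\cite{JZS} of bounding the ranks of all three matrices of a bilinear
algorithm jointly is not addressed here.

\end{document}
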